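# The Price of Worst-Case Imputation in Randomization Inference with Sample Attrition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomization test can accommodate attrition by maximizing its p-value over the missing outcomes. Li, Sheng and Yu (2025) go further and let the test use each unit's potential missingness. We determine, up to logarithmic factors, the largest gain this can bring for testing the sharp null in a balanced completely randomized experiment under general missingness. Suppose some finite-sample valid test reaches a given power with $n$ units against a family of i.i.d. alternatives. Then worst-case imputation of the outcomes alone, with a suitable statistic, reaches the same power with $O(n^2\log^4 n)$ units. Conversely, for every attrition rate in $(0,1/2)$, there are families for which it needs at least a constant times $n^2/\log^2 n$ units, whatever the statistic. The upper bound follows from a result on interference. Any valid test, applied to a random subsample of $o(\sqrt N/\log^2N)$ of the $N$ units, keeps its level up to $o(1)$ even if missingness depends arbitrarily on the whole assignment vector.

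## 1. Introduction

The Fisher randomization test (FRT) needs every outcome, and many experiments lose some. A repair that assumes nothing about attrition is worst-case imputation, which reports the largest p-value over all values of the missing outcomes. Li, Sheng and Yu (2025), hereafter LSY, compute this p-value in closed form for rank statistics. They then let the statistic also depend on whether each unit would be observed under treatment and under control.

This second step clearly helps under monotone missingness. Under general missingness its value is less clear. There, LSY's recommended composite statistic returns the same p-value as worst-case imputation, while their two-step procedure is more powerful in simulations. Since these comparisons involve particular statistics, they leave two questions open. Can potential missingness give a large gain over the best use of worst-case imputation? If so, is there a limit on the gain that applies to every valid test?

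We answer both questions for the sharp null under general missingness. Fix a level, a target power and a family of alternatives with i.i.d. units. In a balanced completely randomized experiment, let $n_{\rm all}$ be the number of units needed by the best finite-sample valid test. Let $n_{\rm out}$ be the number needed by the best test that imputes outcomes only. For every family,
$$
n_{\rm out}\le C\,n_{\rm all}^2\log^4 n_{\rm all}.
$$
At any attrition rate in $(0,1/2)$, there is a sequence of families with $n_{\rm all}\to\infty$ and
$$
n_{\rm out}\ge c\,n_{\rm all}^2/\log^2 n_{\rm all}.
$$
Up to logarithms, potential missingness can therefore reduce the required sample size to its square root, and no further.

The paper relates to three lines of work. The first is testing under informative attrition. Zeng, Adams and Bodenham (2024) also bound rank statistics over missing values, in the spirit of Horowitz and Manski (2000). LSY and Chang and Yu (2026) use missingness types and the device of Berger and Boos (1994), building on the bounds of Zhang and Rubin (2003) and Lee (2009). These papers construct particular tests, whereas we compare two entire classes.

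The second concerns adaptive and oblivious corruption of data (Blanc, Lange, Malik and Tan, 2022). The closest result is that of Blanc and Valiant (2024), from whom we take the idea of subsampling. They show that a procedure for $n$ i.i.d. observations that resists oblivious corruption also resists adaptive corruption when run on a subsample of $O(n^4)$ observations. We lower the exponent to two, which is optimal here, by using validity for every finite population. This is a stronger hypothesis than theirs, and randomization tests satisfy it. Polynomial separations are known for other tasks, with exponent $4/3$ for Gaussian mean testing (Canonne et al., 2023) and exponent two for support size estimation (Blanc and Valiant, 2024).

The third is de Finetti theory for conditional distributions. Christandl and Toner (2009) and Brandão and Harrow (2013) approximate a few parties of a large system by a model in which each output depends only on that party's input and shared randomness. They assume that no party's input affects the law of the others' outputs. We obtain such an approximation for randomized binary inputs and binary outputs without that assumption.

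## 2. Framework and notation

### 2.1. Potential outcomes, potential missingness, and the design

Unit $i$ has real potential outcomes $Y_i(0),Y_i(1)$ and potential missingness indicators $M_i(0),M_i(1)\in\{0,1\}$. In a completely randomized experiment (CRE), the assignment $\boldsymbol Z$ is uniform over binary vectors with $n_1\ge1$ ones and $n_0\ge1$ zeros. We write $n=n_1+n_0$ and call the CRE balanced if $n_1=n_0$.

We observe $Z_i$ and $M_i=M_i(Z_i)$, and we observe $Y_i=Y_i(Z_i)$ when $M_i=1$. Under *general missingness*, the indicators $M_i(z)$ are arbitrary constants. The model still excludes interference, since $M_i$ depends on $\boldsymbol Z$ only through $Z_i$.

We test the sharp null that $Y_i(1)=Y_i(0)$ for all $i$. A constant-effect null reduces to this one by subtraction. Write $o(\boldsymbol z,\boldsymbol m,\boldsymbol y)$ for the data produced by assignment $\boldsymbol z$, missingness vector $\boldsymbol m$ and realized outcomes $\boldsymbol y$. A test $\varphi$ is a measurable function of the data with values in $[0,1]$, giving the probability of rejection. Logarithms are natural.

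### 2.2. Two classes of tests

**Definition 1.** A test is *valid* at level $\alpha$ if $\mathbb E\,\varphi(o(\boldsymbol Z,\boldsymbol M,\boldsymbol y))\le\alpha$ for all fixed $\boldsymbol y$, $\boldsymbol M(0)$ and $\boldsymbol M(1)$. It is an *outcome-only test* at level $\alpha$ if
$$
\mathbb E\max_{\boldsymbol m\in\{0,1\}^n}\varphi(o(\boldsymbol Z,\boldsymbol m,\boldsymbol y))\le\alpha\quad\text{for all }\boldsymbol y\in\mathbb R^n. \tag{1}
$$

Condition (1) says that the level holds even when missingness is an arbitrary function of $\boldsymbol Z$. In particular, outcome-only tests are valid. LSY's Remark 2 notes this property for the test in their Theorem 1. Their two-step test under general missingness belongs to the class of valid tests.

To explain the name, take any statistic $t(\boldsymbol z,\boldsymbol y)$ and let $p_t(\boldsymbol z,\boldsymbol y)=\mathbb P\{t(\boldsymbol Z,\boldsymbol y)\ge t(\boldsymbol z,\boldsymbol y)\}$ be its FRT p-value. Let $\bar p_t$ be the supremum of $p_t$ over all completions of the observed outcomes.

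**Proposition 1.** Every test with $\varphi\le\mathbf 1\{\bar p_t\le\alpha\}$ for some $t$ satisfies (1). Conversely, every $\{0,1\}$-valued test satisfying (1) obeys $\varphi\le\mathbf 1\{\bar p_t\le\alpha\}$ for some $t$.

### 2.3. Required sample sizes

An alternative is a law $P$ for $(Y(0),Y(1),M(0),M(1))$. Power is computed with units drawn i.i.d. from $P$, independently of $\boldsymbol Z$. Validity is always required for every fixed population.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and a family $\mathcal A$ of alternatives. Let $n_{\rm all}(\mathcal A)$ be the smallest size of a balanced CRE in which some valid level-$\alpha$ test has power at least $1-\beta$ against every $P\in\mathcal A$. Define $n_{\rm out}(\mathcal A)$ in the same way using outcome-only tests. Either number is infinite if no such size exists.

## 3. An upper bound on the gain from potential missingness

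### 3.1. Subsampling a valid test

Consider a CRE with $N_1\ge n_1$ treated units and $N_0\ge n_0$ controls. Put $N=N_1+N_0$ and $\pi=N_1/N$. A *subsample* is an ordered list of $n$ distinct units, exactly $n_1$ of which are treated. Given a test $\varphi$ for $n$ units, let $\Phi$ be its average over all subsamples. As a randomized test, $\Phi$ applies $\varphi$ to one uniformly chosen subsample.

**Theorem 1.** If $\varphi$ is valid at level $\alpha$ for the CRE with group sizes $(n_1,n_0)$, then for every $\boldsymbol y\in\mathbb R^N$,
$$
\mathbb E\max_{\boldsymbol m\in\{0,1\}^N}\Phi(o(\boldsymbol Z,\boldsymbol m,\boldsymbol y))\le\alpha+\frac{513\,n\log^2N}{\pi(1-\pi)\sqrt N}.
$$

The constant is not optimized. Against every i.i.d. alternative, $\Phi$ and $\varphi$ have the same power. This leads to the general bound.

**Theorem 2.** There is a constant $C$, depending only on $\alpha$ and $\beta$, such that every family $\mathcal A$ satisfies
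$$
n_{\rm all}(\mathcal A)\le n_{\rm out}(\mathcal A)\le C\,n_{\rm all}(\mathcal A)^2\log^4 n_{\rm all}(\mathcal A).
$$
When $n_{\rm all}(\mathcal A)$ is finite, the upper bound is achieved by a $\{0,1\}$-valued outcome-only test, and hence by a worst-case FRT.

The constant does not depend on the attrition rate, the outcome distributions or the size of $\mathcal A$.

### 3.2. A synthetic experiment without interference

We prove Theorem 1 by showing that a subsample has nearly the law of an experiment without interference.

Let $\mathcal X=\{1,\dots,N\}\times\{0,1\}^2$. Its elements are records $(i,z,m)$, giving a unit, an arm and a missingness indicator. An *intensity* is a function $\nu:\mathcal X\to[0,\infty)$. Write $\operatorname{Poi}(\nu)$ for the multiset of records whose counts are independent Poisson variables with means $\nu$. If $\nu$ is random, this describes the conditional law given $\nu$.

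A *synthetic population* $S$ is a finite multiset of triples $(i,m_0,m_1)$. Each member is a copy of unit $i$ with potential missingness $(m_0,m_1)$. The multiset $\operatorname{Run}(S)$ is obtained by giving each member a fresh, independent fair coin $z$ and recording $(i,z,m_z)$.

**Theorem 3.** Let $\boldsymbol Z$ come from a CRE with group sizes $(N_1,N_0)$, and let $\boldsymbol M\in\{0,1\}^N$ have any joint law with $\boldsymbol Z$. For $\lambda\ge1$, let $\nu^{(0)}$ put mass $\lambda/N_{Z_i}$ on $(i,Z_i,M_i)$ for each $i$. There is a random synthetic population $S$ such that the unconditional laws satisfy
$$
d_{\rm TV}\big(\operatorname{Poi}(\nu^{(0)}),\operatorname{Run}(S)\big)\le\frac{64\,\lambda\log^2N}{\pi(1-\pi)\sqrt N}.
$$

Here is the idea, ignoring logarithms. After conditioning on about $\lambda^2$ extra sampled records, the sample is nearly Poisson with its posterior mean intensity. These records reveal little about any one assignment, so the posterior intensity of a typical unit is nearly equal in the two arms. The relative imbalance is about $\lambda/\sqrt N$. Discarding it at once gives an error bound of order $\lambda^{3/2}/\sqrt N$, which is too large.

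We instead turn about half of the intensity into synthetic units, keep all the imbalance in the remainder, and repeat. The remainder needs only a quarter as many extra records, so its relative imbalance does not grow. In each round we discard only the imbalance that can be predicted from the information retained so far. Later synthetic units depend on earlier ones, which is why we need validity for all finite populations.

## 4. An example with a quadratic gain

**Example 1.** A trial has $k$ sites and a binary response. Treatment helps at some sites and harms at the others, according to an unknown $\theta\in\{-1,1\}^k$. Fix an attrition rate $q\in(0,1/2)$, put
$$
\varepsilon=(k\log k)^{-1/2},\qquad\gamma=\frac{q+\varepsilon}{1-q},
$$
and take $k$ large enough that $\gamma<1$.

Under $P_\theta$, the site $G$ is uniform on $\{1,\dots,k\}$. Given $G$, the responses $V(0),V(1)\in\{-1,1\}$ are independent, and $V(z)$ has mean $\gamma\theta_G(2z-1)$. The outcome $Y(z)=GV(z)$ records both site and response. Independently, $M(0)=M(1)$ equals one with probability $1-q$. Let $\mathcal A_k=\{P_\theta:\theta\in\{-1,1\}^k\}$.

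Families indexed by signs in this way are standard in distribution testing (Paninski, 2008). Here $\gamma$ is chosen so that
$$
\sum_y\max_z\mathbb P\{M(z)=1,\,Y(z)=y\}=1+\varepsilon.
$$
Under the sharp null this sum is at most one, which is a form of the instrumental inequality (Pearl, 1995; see also Kwon and Roth, 2024). Sample splitting (Cox, 1975) detects the violation. Write $\sigma_i=2Z_i-1$.

**Algorithm 1** (balanced CRE, $n$ divisible by four).

1. Split the units uniformly at random into two halves, each with $n/4$ treated units.
2. For each $j$, sum $\sigma_i\operatorname{sign}(Y_i)$ over the observed units in the first half with $|Y_i|=j$. Let $\hat\theta_j$ be the sign of this sum.
3. Put $s(y)=\hat\theta_{|y|}\operatorname{sign}(y)$ for $|y|\in\{1,\dots,k\}$, and $s(y)=0$ otherwise.
4. In the second half, score each observed unit by $\sigma_is(Y_i)$ and each missing unit by $-1$. Reject if the total score is at least $\sqrt{2n\log(1/\alpha)}$.

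**Theorem 4.** Fix $q\in(0,1/2)$. There are constants $C$ and $k_0$, depending only on $(q,\alpha,\beta)$, such that the following hold for $k\ge k_0$.

(a) Algorithm 1 is valid at level $\alpha$. Its power is at least $1-\beta$ throughout $\mathcal A_k$ when $n\ge Ck\log k$.

(b) In a balanced CRE with at most $k^2/100$ units, every outcome-only level-$\alpha$ test has average power at most $\alpha+1/k$ over $\mathcal A_k$.

Consequently $n_{\rm all}(\mathcal A_k)\to\infty$, and $n_{\rm out}(\mathcal A_k)\ge c\,n_{\rm all}(\mathcal A_k)^2/\log^2n_{\rm all}(\mathcal A_k)$ for some $c>0$ and all large $k$.

An outcome-only test must allow attrition at each site to react to the chance imbalance of the assignment there. These imbalances add up over the $k$ sites and can imitate the signal. Without interference, the direction learned from one half cannot anticipate the imbalance in the other.

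**Remark 1.** LSY's tests under general missingness do not achieve this gain, because they are also valid for the null of nonpositive effects. Take $\theta_j=(-1)^j$ and $k\ge1/q$. The distribution functions of $Y(1)$ and $Y(0)$ then differ by at most $1/k$. Replacing missing treated outcomes by $-k-1$ and missing control outcomes by $k+1$ makes the treated law stochastically smaller. A quantile coupling gives a population with nonpositive effects and the same law of observed data. Those tests therefore have power at most $\alpha$ against this $P_\theta$ at every sample size.

## 5. Discussion

For the sharp null under general missingness, the largest gain from potential missingness has exponent exactly two. By (1), this is also the largest cost of protecting a test against interference in attrition. The two bounds differ by a factor of order $\log^6 n$, which we have not closed. The statistic in Theorem 2 depends on the family of alternatives and need not be a rank sum. Example 1 uses effects of both signs, so it does not determine the gain for one-sided bounded nulls.

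No bound like Theorem 2 holds if validity is required only under monotone missingness. Let $Y(z)=z$, and let $M(0)=M(1)$ be a fair coin. The same data law arises from a null population with a fair binary outcome $y$ and $M(z)=\mathbf 1\{y=z\}$, so no outcome-only test has power above $\alpha$. If $M(1)\ge M(0)$ is assumed, however, the null makes an observed zero at least as likely under treatment as under control. A one-sided comparison of these frequencies is then consistent.

---

# Supplementary Material

## A1. Useful lemmas

Auxiliary symbols are local to each proof, and we enlarge the probability space when needed. Write $H$ for Shannon entropy and $|\nu|$ for the total mass of an intensity. For $v\in\mathbb R^N$, put $\|v\|^2=N\sum_iv_i^2$, so that $\sum_i|v_i|\le\|v\|$.

We use three classical inequalities.

- Pinsker's inequality states that $d_{\rm TV}\le\sqrt{{\rm KL}/2}$.
- A sum of $r$ independent variables in $[-1,1]$ exceeds its mean by at least $x\ge0$ with probability at most $e^{-x^2/(2r)}$. The same holds for $r$ draws without replacement from values in $[-1,1]$ (Hoeffding, 1963).
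- The laws $\operatorname{Bin}(K,p)$ and $\operatorname{Poisson}(Kp)$ are within $Kp^2$ in total variation (Le Cam, 1960).

**Definition A1.** Let $W$ be discrete and let $\xi$ be a bounded random vector in $\mathbb R^N$. The pair $(W,\xi)$ is *$(\kappa,h)$-opaque* if
$$
\mathbb E\|\mathbb E(\xi\mid W,U)\|^2\le\kappa\{h+H(U)\}
$$
for every discrete $U$, whatever its joint law with $(W,\xi)$.

This is a property of the law of $(W,\xi)$. It says that $W$ and a short message together predict little of $\xi$.

**Lemma A1.** In a CRE, choose uniformly a sequence of $r\ge1$ disjoint subsamples, each with $n_1$ treated units and $n_0$ controls. Given the chosen lists, their assignment vectors are independent CREs with group sizes $(n_1,n_0)$.

**Lemma A2.** In a CRE with $N$ units and treated fraction $\pi$, every discrete $U$ satisfies
$$
\mathbb E\sum_i\{\mathbb E(Z_i\mid U)-\pi\}^2\le\tfrac12\{H(U)+\log(N+1)\}.
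$$

**Lemma A3.** Let $(W,\xi)$ be $(\kappa,h)$-opaque, and let $\kappa'>\kappa>0$ and $h'>0$. There is a discrete $W'=(W,T)$ such that $g=\mathbb E(\xi\mid W')$ satisfies
$$
\mathbb E\|g\|^2\le\frac{\kappa h}{1-\kappa/\kappa'},
$$
and $(W',\xi-g)$ is $(\kappa',h')$-opaque.

**Lemma A4.** Let $(W,\xi)$ be $(\kappa,h)$-opaque, let $\Pi$ and $S$ be discrete, and put $\bar\xi=\mathbb E(\xi\mid W,\Pi)$. Then $((W,S),\bar\xi)$ is $(\kappa,h+H(S))$-opaque.

**Lemma A5.** Let $\nu$ be a random intensity with $|\nu|\le b$ almost surely and $\mathbb E|\nu|\le a$, where $a>0$. Let $W$ be discrete, let $B>0$, and let $K\ge\max(a,b)$ be an integer. Put $\Gamma=a\log(eK|\mathcal X|/a)$. There is a discrete $\Pi$ with $H(\Pi)\le B$ such that $\bar\nu=\mathbb E(\nu\mid W,\Pi)$ satisfies
$$
d_{\rm TV}\big((W,\operatorname{Poi}(\nu)),(W,\operatorname{Poi}(\bar\nu))\big)\le\frac{\Gamma}{\sqrt{2B}}+\frac{2b^2}{K}.
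$$

**Lemma A6.** (a) For fixed intensities,
$$
d_{\rm TV}(\operatorname{Poi}(\nu),\operatorname{Poi}(\nu'))^2\le\sum_x\big\{\sqrt{\nu(x)}-\sqrt{\nu'(x)}\big\}^2.
$$
(b) A random multiset on $d$ types with expected size at most $a$ has entropy at most $a\{1+\log(1+d/a)\}$.

Lemma A2 is an information bound of the type in Russo and Zou (2016). Lemma A3 uses the energy-increment idea of regularity lemmas (Tao, 2006). Lemma A5 is a Poisson version of correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012), a technique also used by Brandão and Harrow (2013) and Blanc and Valiant (2024). The new step is the iteration in the proof of Theorem 3.

## A2. Proofs of the main results

**Proof of Proposition 1.** The vector $\boldsymbol y$ is a completion of $o(\boldsymbol z,\boldsymbol m,\boldsymbol y)$ for every $\boldsymbol m$. Thus $\varphi\le\mathbf 1\{\bar p_t\le\alpha\}$ implies
$$
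\max_{\boldsymbol m}\varphi(o(\boldsymbol z,\boldsymbol m,\boldsymbol y))\le\mathbf 1\{p_t(\boldsymbol z,\boldsymbol y)\le\alpha\},
$$
and validity of the FRT gives (1).

Conversely, take $t(\boldsymbol z,\boldsymbol y)=\max_{\boldsymbol m}\varphi(o(\boldsymbol z,\boldsymbol m,\boldsymbol y))$. If $\varphi=1$, every completion $\boldsymbol y$ has $t(\boldsymbol z,\boldsymbol y)=1$. Hence $p_t(\boldsymbol z,\boldsymbol y)=\mathbb E\,t(\boldsymbol Z,\boldsymbol y)\le\alpha$ for every completion. ∎

**Proof of Theorem 1.** Put $\Delta=n\log^2N/\{\pi(1-\pi)\sqrt N\}$. We may assume $\Delta<1$. Fix $\boldsymbol y$, and let $\boldsymbol M$ be a function of $\boldsymbol Z$ attaining the maximum. Apply Theorem 3, proved below, with $\lambda=2n$.

For a multiset of records, let $\mathcal E$ be the event that it has at least $n_z$ records in arm $z$ for both values of $z$. On $\mathcal E$, attach outcome $y_i$ to each record $(i,z,1)$, and let $f$ be the average of $\varphi-\alpha$ over all subsamples of the records. Repeated records count as different units. Off $\mathcal E$, put $f=0$. Then $-\alpha\le f\le1-\alpha$.

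Under $\operatorname{Run}(S)$, condition on $S$ and on the number of treated members. The assignment is then uniform given the group sizes. On $\mathcal E$, condition further on the chosen subsample. By Lemma A1 it is a CRE, and its units have fixed outcomes and fixed potential missingness. Validity gives $\mathbb Ef\le0$.

Under $\operatorname{Poi}(\nu^{(0)})$, given $\boldsymbol Z$, each arm supplies an independent $\operatorname{Poisson}(2n)$ number of records, drawn uniformly with replacement from that arm. Hence $\mathbb Ef=\mathbb P(\mathcal E)(\Psi-\alpha)$, where $\Psi$ is the rejection probability when the subsample is drawn with replacement. By Cantelli's inequality, each arm has fewer than $n$ records with probability at most $2n/(2n+n^2)\le1/2$. So $\mathbb P(\mathcal E)\ge1/4$. Theorem 3 gives $\mathbb Ef\le128\Delta$, and therefore $\Psi\le\alpha+512\Delta$.

Finally, sampling with replacement repeats a unit with probability at most
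$$
\frac{n_1^2}{2N_1}+\frac{n_0^2}{2N_0}\le\frac{n^2}{2N\pi(1-\pi)}\le\Delta^2\le\Delta.
$$
Given no repetition, the subsample is uniform. Thus $\mathbb E\Phi\le\alpha+513\Delta$. ∎

**Proof of Theorem 2.** The first inequality holds because outcome-only tests are valid. Suppose $n=n_{\rm all}(\mathcal A)$ is finite, and take a test attaining it. Put $\eta=\min(\alpha,\beta)/4$.

Split a balanced CRE of size $rn$ uniformly into $r$ balanced subsamples. Run the test independently on each, and reject if the fraction of rejections is at least $(\alpha+1-\beta)/2$. By Lemma A1, the $r$ decisions are independent given the split, both under every null population and under every alternative. Hoeffding's inequality bounds both error probabilities by $\exp\{-r(1-\alpha-\beta)^2/2\}$. Choose $r=r(\alpha,\beta)$ to make this at most $\eta$.

Let $\Phi$ be the subsample average of this new test in a balanced CRE of size $N$. There is an even $N\le C(\alpha,\beta)n^2\log^4n$ with
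$$
513\cdot4rn\log^2N/\sqrt N\le\alpha/4.
$$
Theorem 1 gives $\mathbb E\max_{\boldsymbol m}\Phi\le\alpha/2$. Since $\mathbf 1\{\Phi\ge1/2\}\le2\Phi$, the test $\mathbf 1\{\Phi\ge1/2\}$ satisfies (1). Under each $P\in\mathcal A$, Lemma A1 gives $\mathbb E(1-\Phi)\le\eta$, so $\mathbb P(\Phi<1/2)\le2\eta\le\beta$. Proposition 1 gives the last assertion. ∎

**Proof of Theorem 3.** Put $\ell=\log N$ and $\rho=\lambda/\{\pi(1-\pi)\sqrt N\}$. We may assume $64\rho\ell^2<1$. Since $\rho\ge4/\sqrt N$, this forces $\sqrt N>256\ell^2>120$, and so $\ell>9$.

Let $\lambda_j=2^{-j}\lambda$, and let $L$ be the first index with $\lambda_L\le\rho$. Then $2^L<2\lambda/\rho\le\sqrt N/2$ and $1\le L\le\ell$. For $j\le L$, put
$$
\kappa_j=(1+1/L)^j\rho^2/2\le2\rho^2.
$$
For an intensity $\nu$, write $\nu_z(i)=\sum_m\nu(i,z,m)$. Call $\nu_0(i)+\nu_1(i)$ the *weight* of unit $i$, and $D\nu(i)=\nu_1(i)-\nu_0(i)$ its *imbalance*.

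For $j=0,\dots,L$, we construct a discrete variable $W_j$, a synthetic population $S_j$ determined by $W_j$, and a random intensity $\nu^{(j)}$. They will have three properties:

- (I1) Every weight of $\nu^{(j)}$ lies in $[\lambda_j/N,\,2^j]$.
- (I2) $\mathbb E|\nu^{(j)}|\le2\lambda_j$.
- (I3) $(W_j,D\nu^{(j)})$ is $(\kappa_j,14\lambda_j\ell)$-opaque.

Let $Q_j$ be the law of $\operatorname{Run}(S_j)+\operatorname{Poi}(\nu^{(j)})$, with the two multisets drawn independently given $(W_j,\nu^{(j)})$. We will also show that
$$
d_{\rm TV}(Q_j,Q_{j+1})\le59\rho\ell. \tag{A1}
$$

Start with $W_0$ constant and $S_0$ empty. The weights $\lambda/N_{Z_i}$ lie between $\lambda/N$ and $\rho/\sqrt N\le1$, and $|\nu^{(0)}|=2\lambda$. Moreover,
$$
D\nu^{(0)}(i)=\frac{\lambda(Z_i-\pi)}{N\pi(1-\pi)},
$$
so Lemma A2 gives (I3).

Now fix $j<L$, so that $\lambda_j>\rho$. Write $\nu=\nu^{(j)}$ and $u=\lambda_j/N$.

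*Step 1: remove the predictable imbalance.* Apply Lemma A3 to $(W_j,D\nu)$ with $\kappa'=\kappa_{j+1}$ and $h'=\lambda_j$. It gives $W'$ and $g=\mathbb E(D\nu\mid W')$ with
$$
\mathbb E\|g\|^2\le(L+1)\,\kappa_j\,14\lambda_j\ell\le56\rho^2\ell^2\lambda_j\le\lambda_j^2. \tag{A2}
$$
By (I1), $|g_i|\le2^j$. Define $\nu'$ by changing $\nu$ at each unit $i$ as follows.

- If $|g_i|\le u/2$, choose an arm $z$ with $\nu_z(i)\ge u/2$. Rescale $\nu(i,z,\cdot)$ to have total mass $\nu_z(i)-(2z-1)g_i$, which is nonnegative.
- If $|g_i|>u/2$, add mass $|g_i|$ at $(i,z,0)$, where $z=\mathbf 1\{g_i<0\}$.

Then $D\nu'=D\nu-g$, so $(W',D\nu')$ is $(\kappa_{j+1},\lambda_j)$-opaque. The weights of $\nu'$ lie in $[u/2,2^{j+1}]$, and $\mathbb E|\nu'|\le2\lambda_j+\mathbb E\|g\|\le3\lambda_j$.

Unit $i$ contributes to the sum in Lemma A6(a) at most $g_i^2/\nu_z(i)$ in the first case and at most $|g_i|$ in the second. Both are at most $2g_i^2/u$. By Jensen's inequality and (A2), replacing $\nu$ by $\nu'$ changes $Q_j$ in total variation by at most
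$$
\big(2\,\mathbb E\|g\|^2/\lambda_j\big)^{1/2}\le11\rho\ell.
$$

*Step 2: pass to a posterior mean.* Apply Lemma A5 to $(W',\nu')$ with
$$
a=3\lambda_j,\qquad b=N^{3/2},\qquad K=N^4,\qquad B=\frac{\lambda_j^2}{16\rho^2}.
$$
The bound $b$ is valid because $|\nu'|\le N2^L$. Since $a\ge12/\sqrt N$ and $|\mathcal X|=4N$, we have $\Gamma\le16.5\lambda_j\ell$. We obtain $\Pi$ and $\bar\nu=\mathbb E(\nu'\mid W',\Pi)$.

The population $S_j$ is determined by $W'$. Replacing $\nu'$ by $\bar\nu$ therefore changes the law of the combined records by at most
$$
47\rho\ell+2/N\le48\rho\ell.
$$
The weights of $\bar\nu$ still lie in $[u/2,2^{j+1}]$.

Put $d=D\bar\nu=\mathbb E(D\nu'\mid W',\Pi)$. Since $\lambda_j>\rho$ and $\rho<1/16$, we have $B\ge\lambda_j$. Opacity gives
$$
\mathbb E\|d\|^2\le\kappa_{j+1}(\lambda_j+B)\le4\rho^2B=\lambda_j^2/4. \tag{A3}
$$

*Step 3: turn balanced mass into synthetic units.* Let $r_{iz}(m)=\bar\nu(i,z,m)/\bar\nu_z(i)$, taking $r_{iz}$ uniform if the denominator vanishes. Put
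$$
c_i=\tfrac12\big\{\bar\nu_0(i)+\bar\nu_1(i)-\max(u/2,|d_i|)\big\}.
$$
Then $0\le c_i\le\min_z\bar\nu_z(i)$.

Given $(W',\Pi)$, draw a synthetic population $S'$ in which the counts of the triples $(i,m_0,m_1)$ are independent Poisson variables with means $2c_i\,r_{i0}(m_0)\,r_{i1}(m_1)$. Set
$$
\nu^{(j+1)}(i,z,m)=\{\bar\nu_z(i)-c_i\}\,r_{iz}(m),\qquad S_{j+1}=S_j+S',\qquad W_{j+1}=(W',S').
$$
Note that $\Pi$ is not included in $W_{j+1}$.

By Poisson thinning, given $(W',\Pi)$, the multiset $\operatorname{Run}(S')$ is Poisson with intensity $c_ir_{iz}(m)$. Hence $\operatorname{Run}(S')+\operatorname{Poi}(\nu^{(j+1)})$ has conditional law $\operatorname{Poi}(\bar\nu)$. This step leaves the law of the combined records unchanged, which proves (A1).

It remains to check the three properties. The weight of unit $i$ under $\nu^{(j+1)}$ is $\max(u/2,|d_i|)$, which gives (I1). By (A3),
$$
\mathbb E|\nu^{(j+1)}|\le\lambda_j/2+\mathbb E\|d\|\le\lambda_j=2\lambda_{j+1},
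$$
which is (I2). The population $S'$ has $4N$ possible types and expected size at most $3\lambda_j$. Lemma A6(b) gives
$$
H(S')\le3\lambda_j\{1+\log(1+N^{3/2}/3)\}\le6\lambda_j\ell.
$$
Since $D\nu^{(j+1)}=d$, Lemma A4 shows that $(W_{j+1},D\nu^{(j+1)})$ is $(\kappa_{j+1},\lambda_j+6\lambda_j\ell)$-opaque. As $\lambda_j+6\lambda_j\ell\le14\lambda_{j+1}\ell$, this gives (I3).

After $L$ rounds, $\operatorname{Poi}(\nu^{(L)})$ is nonempty with probability at most $2\lambda_L\le2\rho$. Taking $S=S_L$ and summing (A1), the total distance is at most $59\rho\ell^2+2\rho\le64\rho\ell^2$. ∎

**Proof of Theorem 4.** Call an observed unit *concordant* if $\sigma_i\operatorname{sign}(Y_i)=\theta_{G_i}$, and *discordant* otherwise. Under $P_\theta$, given the assignments and sites, units are independently concordant, missing or discordant with probabilities
$$
\frac{1+\varepsilon}{2},\qquad q,\qquad\frac{1-\varepsilon}{2}-q. \tag{A4}
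$$

(a) Under the null, condition on the split and on the assignments in the first half. There is no interference, so this fixes $s$. The total score is at most $\sum_i\sigma_is(y_i)$ over the second half. By Lemma A1, this sum is twice a centered sum of $n/4$ draws without replacement from values in $[-1,1]$. It is at least $x>0$ with probability at most $e^{-x^2/(2n)}$, which proves validity.

Under $P_\theta$, multiply the sum defining $\hat\theta_j$ by $\theta_j$. The result is a sum of $n/2$ independent terms. Each equals $1$ with probability $p_+=(1+\varepsilon)/(2k)$, equals $-1$ with probability $p_-=(1-\varepsilon-2q)/(2k)$, and is zero otherwise. Chernoff's bound gives
$$
\mathbb P(\hat\theta_j\ne\theta_j)\le\big\{1-(\sqrt{p_+}-\sqrt{p_-})^2\big\}^{n/2}\le e^{-nq^2/(4k)},
$$
because $(\sqrt{p_+}-\sqrt{p_-})^2\ge(p_+-p_-)^2/\{2(p_++p_-)\}\ge q^2/(2k)$.

Given $\hat\theta=\theta$, the total score is a sum of $n/2$ independent signs, each with mean $\varepsilon$. It falls below $n\varepsilon/4$ with probability at most $e^{-n\varepsilon^2/16}$. If $n\varepsilon^2\ge32\log(1/\alpha)$, then $n\varepsilon/4$ is at least the critical value. The type II error is then at most $ke^{-nq^2/(4k)}+e^{-n\varepsilon^2/16}$. Taking $n\ge Ck\log k$ with $C$ large proves (a).

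(b) By Lemma A1, the subsample average of an outcome-only test is outcome-only and has the same power. It therefore suffices to treat the largest even $N\le k^2/100$.

Draw $\theta$ uniformly. We will construct the data jointly with a vector $\boldsymbol y$ that is independent of $\boldsymbol Z$ and agrees with all observed outcomes with probability at least $1-1/k$. Applying (1) conditionally on $\boldsymbol y$ then proves (b).

Draw $\boldsymbol Z$ and the sites $G_i$. Consider a site with $B$ units. Let $F$ and $A$ be its numbers of concordant and missing units, with the multinomial law (A4). Let $X$ have the law of $\max(X_0,B-X_0)$, where $X_0\sim\operatorname{Bin}(B,1/2)$.

We first couple $X$ with $(F,A)$. Put $d=(\log2)/\varepsilon$. Whenever $2x-B\le d$,
$$
\frac{\mathbb P(F=x)}{\mathbb P(X_0=x)}=(1+\varepsilon)^x(1-\varepsilon)^{B-x}\le e^{\varepsilon(2x-B)}\le2.
$$
Thus $F'=F\,\mathbf 1\{2F-B\le d\}$ satisfies
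$$
\mathbb P(F'\ge x)\le2\,\mathbb P(X_0\ge x)=\mathbb P(X\ge x)\quad\text{for }x>B/2.
$$
Since $X\ge B/2$ always, $X$ stochastically dominates $F'$. Choose a coupling with $F'\le X$. Given the site sizes, use these couplings independently across sites and independently of everything else drawn so far.

At site $j$, put the units in a uniformly random order. Declare the first $F$ concordant, the next $A$ missing and the rest discordant. This gives data with the correct law under $P_\theta$. Define $y_i\in\{-j,j\}$ by setting $\sigma_i\operatorname{sign}(y_i)=\theta_j$ for the first $X$ units and $\sigma_i\operatorname{sign}(y_i)=-\theta_j$ for the others.

Because $\theta_j$ is uniform, the number of units with $\sigma_i\operatorname{sign}(y_i)=1$ is $\operatorname{Bin}(B,1/2)$. Given its size, that set of units is uniform. The signs of the $y_i$ are therefore independent and uniform given $\boldsymbol Z$ and the sites. Hence $\boldsymbol y$ is independent of $\boldsymbol Z$.

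The vector $\boldsymbol y$ agrees with the observed outcomes at a site whenever $F\le X\le F+A$. By Chernoff's bound, all site sizes lie in $[k/200,k/50]$ except with probability at most $2ke^{-c_0k}$, for an absolute $c_0>0$. For such $B$ and large $k$, we have $\mathbb E(2F-B)=\varepsilon B\le d/2$. Hoeffding's inequality gives
$$
\mathbb P(F>X)\le\mathbb P(2F-B>d)\le e^{-d^2/(8B)}\le k^{-3},
$$
$$
\mathbb P(X>F+A)\le\mathbb P\Big\{X>\tfrac{(1+q)B}{2}\Big\}+\mathbb P\Big\{F+A<\tfrac{(1+q)B}{2}\Big\}\le3e^{-q^2B/2}.
$$
A union bound over sites makes the total failure probability at most $1/k$ for large $k$. This proves (b).

For large $k$, we now have $n_{\rm out}>k^2/100$ and $n_{\rm all}=O(k\log k)$. Theorem 2 forces $n_{\rm all}\to\infty$. Since $x/\log x$ is eventually increasing, $n_{\rm all}/\log n_{\rm all}=O(k)$, and the last assertion follows. ∎

## A3. Proofs of the useful lemmas

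**Proof of Lemma A1.** Every assignment admits the same number of sequences of lists. The assignment and the lists are therefore jointly uniform over compatible pairs. Given the lists, every choice of patterns with $n_1$ ones per list extends to a full assignment in the same number of ways. ∎

**Proof of Lemma A2.** Let $Q$ be the law of $N$ independent Bernoulli($\pi$) variables. The CRE is $Q$ conditioned on the modal value of the sum, an event of probability at least $1/(N+1)$. Hence
$$
\mathbb E\,{\rm KL}(P_{\boldsymbol Z\mid U}\,\|\,Q)=I(\boldsymbol Z;U)+{\rm KL}(P_{\boldsymbol Z}\,\|\,Q)\le H(U)+\log(N+1).
$$
Divergence from a product law is at least the sum of the marginal divergences. By Pinsker's inequality, the $i$th of these is at least $2\{\mathbb E(Z_i\mid U)-\pi\}^2$. ∎

**Proof of Lemma A3.** Write $e(T)=\mathbb E\|\mathbb E(\xi\mid W,T)\|^2$. Let $v$ be the supremum of $e(T)-\kappa'H(T)$ over discrete $T$ of finite entropy. It is finite because $\xi$ is bounded, and a constant $T$ gives a nonnegative value. Choose $T$ with
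$$
e(T)-\kappa'H(T)\ge\max(0,\,v-\kappa'h').
$$
Opacity gives $e(T)\le\kappa h+\kappa H(T)\le\kappa h+(\kappa/\kappa')e(T)$, which is the first claim.

For any $U$ of finite entropy, $e(T,U)-\kappa'H(T,U)\le v$. Orthogonality of conditional expectations then gives
$$
\mathbb E\|\mathbb E(\xi-g\mid W,T,U)\|^2=e(T,U)-e(T)\le\kappa'\{h'+H(T,U)-H(T)\}\le\kappa'\{h'+H(U)\}.
$$
This is the second claim. ∎

**Proof of Lemma A4.** Take any discrete $U$. Redraw $(S,U)$ from its conditional law given $(W,\bar\xi)$, using fresh randomness. This preserves the law of $(W,\bar\xi,S,U)$. Since $\mathbb E(\xi\mid W,\bar\xi)=\bar\xi$, the redrawn variables satisfy
$$
\mathbb E(\bar\xi\mid W,S,U)=\mathbb E(\xi\mid W,S,U).
$$
Apply opacity to the message $(S,U)$, and use $H(S,U)\le H(S)+H(U)$. ∎

**Proof of Lemma A5.** Given $(W,\nu)$, draw i.i.d. variables $V_1,V_2,\dots$ that equal $x\in\mathcal X$ with probability $\nu(x)/K$ and are blank otherwise. With $p=\mathbb E|\nu|/K\le a/K\le1$,
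$$
H(V_1)\le p\log(e|\mathcal X|/p)\le\Gamma/K.
$$
Put $h_s=H(V_{s+1}\mid W,V_1,\dots,V_s)$. This sequence is nonnegative, and it is nonincreasing by exchangeability. Let $R=\lceil B/\Gamma\rceil$. By telescoping, some $t\in\{0,\dots,R-1\}$ satisfies
$$
K\{h_{tK}-h_{(t+1)K}\}\le Kh_0/R\le\Gamma^2/B.
$$
Take $\Pi=(V_1,\dots,V_{tK})$. Then $H(\Pi)\le(R-1)\Gamma\le B$.

Given $(W,\Pi)$, each of the next $K$ variables equals $x$ with probability $\bar\nu(x)/K$. The expected divergence of their joint conditional law from the product of these marginals is
$$
Kh_{tK}-\sum_{s=0}^{K-1}h_{tK+s}\le\Gamma^2/B.
$$
By Pinsker's and Jensen's inequalities, the expected total variation distance is at most $\Gamma/\sqrt{2B}$.

Given $(W,\Pi,\nu)$, the multiset of nonblank values in this block is within $b^2/K$ of $\operatorname{Poi}(\nu)$. Indeed, Le Cam's inequality applies to the totals, and the two laws agree given the total. Likewise, the multiset drawn from the product of marginals is within $b^2/K$ of $\operatorname{Poi}(\bar\nu)$. The triangle inequality completes the proof. ∎

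**Proof of Lemma A6.** (a) Let $s$ be the displayed sum. The Hellinger affinity of the two laws is $e^{-s/2}$, so $d_{\rm TV}^2\le1-e^{-s}\le s$.

(b) The geometric law maximizes entropy among nonnegative integer variables with a given mean $x$. Its entropy is at most $f(x)=x+x\log(1+1/x)$, and $f$ is increasing and concave. Subadditivity of entropy over the $d$ counts gives the bound $d\,f(a/d)$. ∎
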